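\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Bin}{\mathrm{Bin}}
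\newcommand{\diag}{\mathrm{diag}}
\newcommand{\supp}{\mathrm{supp}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{question}{Question}
\newtheorem{claim}{Claim}

\title{The sample complexity of diversity for random matrices,\\ with lower bounds for Schr\"odinger operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many independent samples from a distribution on $d\times d$ matrices can be needed before their centralizer is trivial? Cole, Lu and Sehgal showed that $O(\log d)$ samples suffice for two structured classes of distributions. We determine how far this extends. Suppose that every fixed non-scalar matrix fails to commute with a sample with probability at least $\eps$, a condition that is necessary for some $\eps>0$. In the worst case the answer is $(2+o(1))d/\eps$ for general matrices and $(1+o(1))d/\eps$ for symmetric ones. If symmetric samples are augmented by a symmetric matrix whose largest eigenvalue multiplicity is $m$, it is $\Theta((m+\log d)/\eps)$. For non-symmetric samples it jumps from $\Theta(\log d/\eps)$ at $m=2$ to $\Theta(d/\eps)$ at $m=3$. For Schr\"odinger operators with arbitrary random potentials on a grid of side $M$, it is $\Theta(\log M/\eps)$ in dimension one and $\Theta(M/\eps)$ in dimension two. The first result rests on the fact that the longest chain of centralizers of $d\times d$ matrices has length exactly $2d-2$, in place of the classical bound $d^2-1$.
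\end{abstract}

\section{Introduction}
Let $d\ge2$. The \textbf{centralizer} $\cC(\mathcal S)$ of a set $\mathcal S\subset\R^{d\times d}$ is the algebra of matrices that commute with all of $\mathcal S$. It is \textbf{trivial} if it contains only scalar matrices. Let $\bA^{(1)},\bA^{(2)},\dots$ be independent samples from a distribution $\p$ on $\R^{d\times d}$, let $\bK$ be a fixed matrix, and set
\[
F_N(\p,\bK)=\p\left(\cC(\bK,\bA^{(1)},\dots,\bA^{(N)})\text{ is not trivial}\right).
\]
In the language of Cole, Lu and Sehgal \cite{CLS}, this is the failure probability of the sample set \emph{augmented} by $\bK$. The \emph{vanilla} sample set is the case $\bK=\mathbf 0$, and then we omit $\bK$ from the notation. They call $\p$ \textbf{diverse} if $F_N(\p)\to0$.

The simplest obstruction to diversity is one fixed matrix that commutes with most samples. We measure it by the \textbf{margin}
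\[
\eps(\p,\bK)=\inf\left\{\p\left([\bX,\bA]\ne\mathbf 0\right):\ \bX\in\cC(\bK)\text{ is not scalar}\right\}.
\]
Independence gives
\begin{equation}\label{eq: trivial}
F_N(\p,\bK)\ge(1-\eps(\p,\bK))^N .
\end{equation}
So every hypothesis that yields an exponential rate of diversity implies a lower bound on the margin. What the margin does not control directly is a commuting matrix chosen \emph{after} the samples are seen. This leads to the problem studied here.

\begin{problem}[Sample complexity of diversity]\label{prob: main}
Let $N_*(\p,\bK)$ be the least $N$ with $F_N(\p,\bK)\le1/2$. Given a class of distributions, find the supremum of $N_*$ over its members with margin at least $\eps$. We call this supremum the \textbf{sample complexity} of the class.
\end{problem}

\subsection{Notational conventions}
Vectors and matrices are set in boldface, $[n]=\{1,\dots,n\}$, and $\be_1,\be_2,\dots$ are the standard basis vectors. Logarithms are natural, and $\Bin(N,\eps)$ is a binomial random variable. In two proofs we use complex centralizers. A complex matrix commutes with a real one exactly when its real and imaginary parts do, so this changes neither $F_N$ nor the margin.

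\subsection{Task diversity and earlier work}
Diversity comes from the study of in-context learning of linear systems by Cole, Lu, Xu and Zhang \cite{CLXZ}. For isotropic covariates and infinitely long prompts, their transformer with weights $\mathbf P,\mathbf Q$ answers the task $\bx\mapsto\bA\bx$ with $\mathbf P\bA\mathbf Q\bx$. Suppose that the training tasks include $\bI$ and have trivial centralizer. Then weights that fit them are correct on every task. If instead the centralizer is not trivial, it contains an invertible non-scalar $\bX$. The weights $(\bX,\bX^{-1})$ then fit all training tasks, but are wrong on a fresh task with probability at least $\eps(\p)$. Problem \ref{prob: main} asks how many tasks it takes to exclude such weights.

The paper \cite{CLS} proves two general bounds for samples $\bA=\bK+\bV$. The first is $F_N(\p,\bK)\le(d-1)c^N$. It requires $\bK$ to be symmetric with distinct eigenvalues, and $\bV$ to couple each pair of consecutive eigenvectors with probability at least $1-c$. The second is $F_N(\p)\le d(d-1)c_V^{N/2}$, for diagonal $\bV$ with iid entries. Both give $N_*=O(\log d)$. That paper asks for the conditions and the rate of diversity of a general distribution, and for better dependence on $d$. To our knowledge, no lower bound growing with $d$ at a fixed margin was known.

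For a general distribution one can bound the length of a chain of centralizers, as is done with chains of subgroups in the random generation of groups. Counting dimensions gives the classical bound $d^2-1$, recorded for linear groups in \cite[Example 3.2]{DKR}, and hence $N_*=O(d^2/\eps)$. The closest linear bound we know is that of Blumenthal and First \cite{BF}, following Laffey: an irredundant generating set of the full matrix algebra has at most $2d-1$ elements. It does not apply here, since a proper subalgebra can have trivial centralizer. We are left with two questions.

\begin{question}
Is the sample complexity of general distributions logarithmic, linear or quadratic in $d$? How far can the hypothesis of distinct eigenvalues be relaxed before the logarithmic bound fails?
\end{question}

\begin{question}
For Schr\"odinger operators on a grid, does the logarithmic bound survive when the values of the potential are dependent?
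\end{question}

\subsection{Summary of main contributions}
\begin{itemize}
\item A distribution is diverse if and only if its margin $\eps$ is positive, and then $F_N^{1/N}\to1-\eps$. The sample complexity of all distributions is $(2d+O(\sqrt d))/\eps$; see Theorem \ref{thm: general}.
\item For symmetric samples and \emph{every} symmetric $\bK$, the sample complexity is $\Theta((m+\log d)/\eps)$, where $m$ is the largest eigenvalue multiplicity of $\bK$. Our bound has the optimal coefficient in both terms; see Theorem \ref{thm: symmetric}.
\item For non-symmetric samples, the logarithmic bound extends to double eigenvalues and no further. With triple eigenvalues, order $d/\eps$ samples can be necessary; see Theorem \ref{thm: threshold}.
\item For finite difference Schr\"odinger operators, the sample complexity is $\Theta(\log d/\eps)$ in dimension one and $\Theta(\sqrt d/\eps)$ in dimension two. It is at least a power of $d$ in every higher dimension; see Theorem \ref{thm: schrodinger}.
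\end{itemize}
Statements with $\Theta$ are for $\eps$ below an absolute constant, which is given in each theorem.

\section{Sample complexity for matrix distributions}

\subsection{Diversity of an arbitrary distribution}
We begin with the deterministic bound on chains.

\begin{lemma}\label{lem: chain}
If $\cC_0\supsetneq\cC_1\supsetneq\dots\supsetneq\cC_\ell$ are centralizers of subsets of $\R^{d\times d}$, then $\ell\le2d-2$. This length is attained.
\end{lemma}
\begin{proof}
Write $\cC_i=\cC(\mathcal S_i)$. For $i\in[\ell]$, choose $\bX_i\in\cC_{i-1}\setminus\cC_i$ and $\bA_i\in\mathcal S_i$ with $[\bX_i,\bA_i]\ne\mathbf 0$. For $j<i$ we have $\bX_i\in\cC_j$, so $[\bX_i,\bA_j]=\mathbf 0$. The polynomials $\bu^T[\bX_i,\bA_i]\bv$ and $\bu^T\bv$ in $(\bu,\bv)$ are nonzero, so we can choose $\bu,\bv$ at which none vanishes, and normalize $\bu^T\bv=1$. The $\ell\times\ell$ matrix
\[
\mathbf G_{ij}=\bu^T[\bX_i,\bA_j]\bv
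\]
is triangular with nonzero diagonal, so it has rank $\ell$.

The projection $\mathbf\Pi=\bI-\bv\bu^T$ has rank $d-1$, and
\[
\mathbf G_{ij}=(\bu^T\bX_i)\mathbf\Pi(\bA_j\bv)-(\bu^T\bA_j)\mathbf\Pi(\bX_i\bv),
\]
because the two terms $(\bu^T\bX_i\bv)(\bu^T\bA_j\bv)$ cancel. Thus $\mathbf G$ is a difference of two matrices of rank at most $d-1$, and $\ell\le2d-2$.

For equality, let $\mathcal M_k$ be the set of matrices supported in the top left $k\times k$ corner. Then $\cC(\mathcal M_k)=\R\bI_k\oplus\R^{(d-k)\times(d-k)}$, which gives a chain of length $d$ as $k$ runs from $0$ to $d$. For each $1\le k\le d-2$, the centralizer of $\mathcal M_k\cup\{\be_{k+1}\be_{k+1}^T\}$ lies strictly between $\cC(\mathcal M_k)$ and $\cC(\mathcal M_{k+1})$.
\end{proof}

\begin{thm}\label{thm: general}
\begin{enumerate}
\item Let $\p$ be any distribution on $\R^{d\times d}$, let $\bK$ be any matrix, and put $\eps=\eps(\p,\bK)$. Then
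\[
(1-\eps)^N\le F_N(\p,\bK)\le\p\left(\Bin(N,\eps)\le2d-3\right).
\]
If $\bK$ is not scalar, $2d-3$ may be replaced by $2d-4$.
\item Let $\bK=\be_1\be_1^T$. For every $\eps\in(0,1]$ there is a distribution with $\eps(\p)=\eps(\p,\bK)=\eps$ such that
\[
F_N(\p)\ge F_N(\p,\bK)\ge\frac79\qquad\text{whenever}\quad N\le\frac{2d-2-6\sqrt d}{\eps},
\]
and such that $F_{2d-4}(\p,\bK)>0$.
\end{enumerate}
Consequently the sample complexity of all distributions on $\R^{d\times d}$ is $(2d+O(\sqrt d))/\eps$, uniformly in $\eps\in(0,1]$.
\end{thm}
\begin{proof}
\textbf{Step 1: the general bound.} The first inequality is \eqref{eq: trivial}. For the second, let $\cC_i=\cC(\bK,\bA^{(1)},\dots,\bA^{(i)})$. Put $\xi_i=1$ if $\cC_{i-1}$ is trivial or $\cC_i\ne\cC_{i-1}$, and $\xi_i=0$ otherwise. Fix the first $i-1$ samples. If $\cC_{i-1}$ contains a non-scalar matrix, the next sample fails to commute with it with probability at least $\eps$. Hence $\xi_i=1$ with conditional probability at least $\eps$, and $\sum_{i\le N}\xi_i$ stochastically dominates $\Bin(N,\eps)$.

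If $\cC_N$ is not trivial, this sum counts the strict inclusions in $\cC_0\supset\dots\supset\cC_N$. We can lengthen that chain by adding the scalars at the bottom and, if $\bK$ is not scalar, $\R^{d\times d}$ at the top. Part 1 now follows from Lemma \ref{lem: chain}.

\textbf{Step 2: the example.} Let $\bg$ be uniform in the ball of radius $1/2$ in $\R^d$, and put
\[
\bA=\begin{cases}\bI+\bg\be_1^T&\text{with probability }\eps/2,\\ \bI+\be_1\bg^T&\text{with probability }\eps/2,\\ \bI&\text{otherwise.}\end{cases}
\]
For fixed $\bX$, the vectors $\bg$ with $\bX\bg\be_1^T=\bg\be_1^T\bX$ satisfy $\bX\bg=\bX_{11}\bg$. They therefore lie in a proper subspace unless $\bX$ is scalar. Transposing gives the same conclusion for samples of the second kind. So both margins equal $\eps$.

Let $N_1$ and $N_2$ count the samples of the first two kinds, and suppose that $N_1,N_2\le d-2$. Choose $\by\ne0$ orthogonal to $\be_1$ and to all vectors $\bg$ of the first kind. Choose $\bx\ne0$ orthogonal to $\be_1$ and to all vectors $\bg$ of the second kind. The product of $\bx\by^T$ with $\bK$, or with any $\bA^{(i)}-\bI$, is zero in either order. Hence the centralizer is not trivial.

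This event has positive probability when $N=2d-4$. If $N\eps/2\le d-1-3\sqrt d$, Chebyshev's inequality gives $\p(N_j\ge d-1)\le1/9$ for $j=1,2$. This proves part 2. Finally, part 1 and Chebyshev's inequality give $F_N\le1/2$ once $N\eps\ge2d+4\sqrt d$.
\end{proof}

Part 1 answers Question 1 of \cite{CLS} for every distribution: diversity is equivalent to a positive margin, and $F_N^{1/N}\to1-\eps$. For augmented sets with margin one the sample count is exact. If $\bK$ is not scalar, $2d-3$ samples suffice almost surely, and $2d-4$ need not.

\begin{rmk}
The proof of Lemma \ref{lem: chain} works over any field, with $\bu,\bv$ chosen over an infinite extension. It uses only the pattern of commutation between the $\bX_i$ and the $\bA_j$. Hence every linear group of degree $d$ has centralizer dimension, in the sense of \cite{DKR}, at most $2d-2$. The form $\bu^T[\bX,\bA]\bv$ is the familiar Kirillov--Kostant form at a rank-one matrix.
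\end{rmk}

\subsection{Diversity of symmetric samples}
For symmetric samples the sample complexity is governed by eigenvalue multiplicities.

\begin{thm}\label{thm: symmetric}
Let $d\ge3$, and let $\bK$ be a symmetric matrix whose largest eigenvalue multiplicity is $m$.
\begin{enumerate}
\item If $\p$ is supported on symmetric matrices and $\eps(\p,\bK)\ge\eps$, then for all $\theta\in[1,2]$,
\begin{equation}\label{eq: symmetric}
F_N(\p,\bK)\le\frac d2\,\theta^{m-1}\left(1-\eps+\frac\eps\theta\right)^N .
\end{equation}
In particular, for $\delta\in(0,1)$ and $L=\log(d/\delta)$, we have $F_N(\p,\bK)\le\delta$ once $N\eps\ge m+2\sqrt{mL}+2L$.
\item For every $\eps\in(0,1]$ there are distributions $\p_1,\p_2$ on symmetric matrices with $\eps(\p_i,\bK)\ge\eps$ such that, for all $N$,
\[
F_N(\p_1,\bK)\ge\p\left(\Bin(N,\eps)\le m-1\right),\qquad
F_N(\p_2,\bK)\ge\p\left(\Bin\big(d,(1-\eps)^{N/2}\big)\ge2\right).
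\]
\end{enumerate}
Consequently the sample complexity is $\Theta((m+\log d)/\eps)$ for $\eps\le1/2$. It is $(1+o(1))m/\eps$ when $m/\log d\to\infty$. It is $(2+o(1))\log d/\eps$ when $m/\log d\to0$ and $\eps\to0$.
\end{thm}
\begin{proof}
\textbf{Step 1: a potential function.} The complex unital algebra generated by $\bK,\bA^{(1)},\dots,\bA^{(i)}$ is closed under adjoints. So $\CC^d=\bigoplus_\alpha\mathcal U_\alpha^{\oplus r_\alpha}$, where the $\mathcal U_\alpha$ are pairwise non-isomorphic irreducible modules. By Schur's lemma the centralizer is $\bigoplus_\alpha\CC^{r_\alpha\times r_\alpha}$, with one block supported on each isotypic component. Define
\[
\Phi_i=\sum_\alpha\omega(r_\alpha),\qquad \omega(r)=r\theta^{r-1}.
\]
At time zero the $r_\alpha$ are the eigenvalue multiplicities of $\bK$, so $\Phi_0\le d\theta^{m-1}$. If the centralizer is not trivial, then $\Phi_i\ge\sum_\alpha r_\alpha\ge2$.

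\textbf{Step 2: one more sample.} Fix the first $i$ samples and assume that the centralizer is not trivial. Denote the modules and multiplicities at time $i+1$ by $\mathcal U'_\gamma$ and $r'_\gamma$. Let $n_{\alpha\gamma}$ be the multiplicity of $\mathcal U_\alpha$ in the restriction of $\mathcal U'_\gamma$ to the old algebra, and let $h_\gamma=\sum_\alpha n_{\alpha\gamma}$. Then
\[
r_\alpha=\sum_\gamma n_{\alpha\gamma}r'_\gamma,\qquad
\Phi_{i+1}=\sum_\alpha s_\alpha,\qquad\text{where } s_\alpha=\sum_\gamma\frac{n_{\alpha\gamma}}{h_\gamma}\,\omega(r'_\gamma).
\]
For each $\alpha$ there are three cases.
\begin{enumerate}
\item[(a)] $\sum_\gamma n_{\alpha\gamma}\ge2$. Every $\gamma$ with $n_{\alpha\gamma}>0$ has $r'_\gamma\le r_\alpha-1$, so $s_\alpha\le r_\alpha\theta^{r_\alpha-2}=\omega(r_\alpha)/\theta$.
\item[(b)] $\sum_\gamma n_{\alpha\gamma}=1$, and the corresponding $\gamma$ has $h_\gamma\ge2$. Then $s_\alpha\le\omega(r_\alpha)/2\le\omega(r_\alpha)/\theta$.
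\item[(c)] $\sum_\gamma n_{\alpha\gamma}=1$, and the corresponding $\gamma$ has $h_\gamma=1$. Then $s_\alpha=\omega(r_\alpha)$.
\end{enumerate}
In case (c) the isotypic components of $\alpha$ and $\gamma$ coincide. The new block of the centralizer is contained in the old one and has the same dimension. So the whole old block commutes with $\bA^{(i+1)}$. That block contains a non-scalar matrix which does not depend on $\bA^{(i+1)}$, namely the projection onto one copy of $\mathcal U_\alpha$. Therefore case (c) has probability at most $1-\eps$, and the conditional expectation of $\Phi_{i+1}$ is at most $(1-\eps+\eps/\theta)\Phi_i$.

The events $\mathcal E_i$ that the centralizer is not trivial at time $i$ decrease with $i$. Iterating, we obtain
\[
2F_N\le\E[\Phi_N\mathbf 1_{\mathcal E_N}]\le(1-\eps+\eps/\theta)^N\Phi_0,
\]
which gives \eqref{eq: symmetric}. With $\theta=1+t$, the bound is at most $\delta$ once $N\eps\ge(1+t)(L+mt)/t$. The choice $t=\min(1,\sqrt{L/m})$ proves part 1.

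\textbf{Step 3: the first example.} Under $\p_1$, let $\bA=\bK+\bg\bg^T$ with probability $\eps$, where $\bg$ is standard Gaussian, and let $\bA=\bK$ otherwise. If $\bX$ commutes with $\bg\bg^T$, then $\bg$ is an eigenvector of $\bX$. For non-scalar $\bX$ this has probability zero, so the margin is $\eps$. If fewer than $m$ vectors $\bg$ have appeared, some eigenvector $\by$ of $\bK$ is orthogonal to all of them, and $\by\by^T$ lies in the centralizer.

\textbf{Step 4: the second example.} Let $\bu_j$, $j\in\mathbb Z/d\mathbb Z$, be an orthonormal eigenbasis of $\bK$. Under $\p_2$, let $\bA=\bK+\sum_j\xi_j\bg_j\bg_j^T$. Here $\bg_j$ is standard Gaussian in $\mathrm{span}(\bu_j,\bu_{j+1})$, the variable $\xi_j\in\{0,1\}$ is zero with probability $\sqrt{1-\eps}$, and all of these are independent.

Fix a non-scalar $\bX\in\cC(\bK)$, and call $j$ \emph{active} if $[\bX,\bg_j\bg_j^T]$ is not the zero polynomial in $\bg_j$. If $j$ is not active, then $\bu_j$ and $\bu_{j+1}$ are eigenvectors of $\bX$ with the same eigenvalue. Since $\bX$ is not scalar, at least two indices are active. If $\xi_j=1$ for an active $j$, then $[\bX,\bA]$ is a nonzero polynomial in the Gaussian variables, and is almost surely nonzero. So the margin is at least $\eps$.

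If two indices have $\xi_j=0$ in all $N$ samples, they cut the cycle into two arcs. The orthogonal projection onto the span of the $\bu_j$ in one arc then lies in the centralizer. This proves part 2.

By the inequalities of Markov and Chebyshev,
\[
N_*(\p_1,\bK)\ge\frac{\max(m/2,\ m-2\sqrt m)}{\eps},\qquad
N_*(\p_2,\bK)\ge\frac{2\log(d/8)}{-\log(1-\eps)}.
\]
The remaining assertions follow by comparison with part 1.
\end{proof}

Taking $\bK=\mathbf 0$ and $m=d$, we find that the vanilla sample complexity of symmetric distributions is $(1+o(1))d/\eps$. This is half the general value.

\begin{rmk}
For $m=1$, the problem is the connectivity of a union of random graphs on the eigenvectors of $\bK$. Step 2 is then the standard contraction argument going back to Bor\r{u}vka; compare the hedge graphs of \cite{GKP}. The weight $\omega$ is what accommodates repeated eigenvalues. These are unavoidable in applications. The Laplacian on the $M\times M$ grid has an eigenvalue of multiplicity $M$, so it does not meet the distinct-eigenvalue hypothesis under which it is treated in \cite[Theorem 4]{CLS}.
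\end{rmk}

\subsection{Diversity of non-symmetric samples with a symmetric augmentation}
The first bound of \cite{CLS} allows $\bV$ to be non-symmetric. In view of Theorem \ref{thm: symmetric}, one might expect it to extend to any bounded multiplicity. It does not.

\begin{thm}\label{thm: threshold}
\begin{enumerate}
\item Let $\bK$ be symmetric with eigenvalue multiplicities at most two. Every distribution with $\eps(\p,\bK)\ge\eps$ satisfies $F_{2N}(\p,\bK)\le2d(1-\eps/3)^N$.
\item There is an absolute constant $c>0$ with the following property. For all sufficiently large $d$ and all $\eps\in(0,1/2]$, there are a diagonal $\bK$ with eigenvalue multiplicities at most three and a finitely supported $\p$ such that $\eps(\p,\bK)\ge\eps$ and $N_*(\p,\bK)\ge cd/\eps$.
\end{enumerate}
\end{thm}
\begin{proof}
Write all matrices in blocks according to the eigenspaces of $\bK$. An element of $\cC(\bK)$ is block diagonal, $\bX=(\bX_\lambda)$. It commutes with $\bA$ if and only if
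\begin{equation}\label{eq: blocks}
\bX_\lambda\bA_{\lambda\mu}=\bA_{\lambda\mu}\bX_\mu\qquad\text{for all }\lambda,\mu.
\end{equation}

\textbf{Step 1: removing nilpotents.} For part 1 we work over $\CC$. Join the eigenvalues $\lambda$ and $\mu$ if some sample seen so far has a block $\bA_{\lambda\mu}$ of rank two. Call the connected components \emph{clusters}. By \eqref{eq: blocks}, one block of an element of the centralizer determines all its blocks in the same cluster.

Suppose that $\bX$ is a nilpotent element of the centralizer, and that $\lambda,\mu$ lie in different clusters. For each sample seen so far, the range of $\bA_{\lambda\mu}$ has dimension at most one and is invariant under the nilpotent $\bX_\lambda$. So both sides of \eqref{eq: blocks} vanish. It follows that the truncation of $\bX$ to any one cluster is again in the centralizer.

For a cluster $\Gamma$, let $\mathcal N_\Gamma$ be the span of the nilpotent elements of the centralizer supported on $\Gamma$, and let $n_\Gamma$ be its dimension. Its elements have traceless blocks, so $n_\Gamma\le3$. The sum $\Psi=\sum_\Gamma n_\Gamma$ starts at no more than $3d/2$, and it vanishes exactly when the centralizer has no nonzero nilpotent.

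Add one sample. Let $\Gamma'$ be the new cluster containing $\Gamma$, and let $h$ be the number of old clusters in $\Gamma'$. Truncation embeds the new space $\mathcal N'_{\Gamma'}$ in $\mathcal N_\Gamma$. The new value of $\Psi$ is $\sum_\Gamma s_\Gamma$, where $s_\Gamma=\dim\mathcal N'_{\Gamma'}/h\le n_\Gamma$. If $n_\Gamma>0$, fix a nonzero nilpotent in $\mathcal N_\Gamma$ beforehand. With probability at least $\eps$ it does not commute with the new sample. In that event either $h\ge2$, or $h=1$ and the dimension drops. In both cases $s_\Gamma\le2n_\Gamma/3$. So $\E\Psi$ shrinks by a factor $1-\eps/3$ at each step. After $N$ samples, a nonzero nilpotent survives with probability at most $\frac{3d}2(1-\eps/3)^N$.

\textbf{Step 2: removing idempotents.} By Wedderburn's theorem, a centralizer without nonzero nilpotents is isomorphic to $\CC^t$, with $t\le d$. Each unital subalgebra consists of the functions that are constant on the parts of a partition of $[t]$. If $t\ge2$, each minimal idempotent is non-scalar. After one more sample, its index therefore lies in a part of size at least two with probability at least $\eps$. The expected number of parts is then at most $(1-\eps/2)t$. As before, $N$ further samples fail with probability at most $\frac d2(1-\eps/2)^N$. Adding the two bounds proves part 1.

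\textbf{Step 3: a code with three-term checks.} For part 2 we realize an error-correcting code as a centralizer. We use the following theorem of Gallager \cite[Chapter 2]{Gallager}. There is $\delta>0$ such that, for every large multiple $n$ of $6$, some $\frac n2\times n$ zero--one matrix has six ones in each row and no nonzero kernel vector over $\mathbb F_2$ of weight less than $\delta n$.

The real kernel of this matrix has dimension at least $n/2$ and obeys the same weight bound. Indeed, a real dependence among a set of columns gives a primitive integer dependence among them, which is nonzero modulo $2$. Replace each equation $x_1+\dots+x_6=0$, using three new variables, by
\[
x_1+x_2+y_1=0,\quad x_3+x_4+y_2=0,\quad x_5+x_6+y_3=0,\quad y_1+y_2+y_3=0.
\]
We obtain $2n$ equations of the form $x_a+x_b+x_c=0$ in $5n/2$ variables. Their solution space $\mathcal L$ has dimension at least $n/2$. Every nonzero element of $\mathcal L$ is nonzero in at least $\delta n$ of the original $n$ coordinates.

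\textbf{Step 4: the example.} Take the largest multiple $n$ of $6$ with $11n+1\le d$. Let $\bK$ have a one-dimensional eigenspace labelled $0$, a two-dimensional eigenspace for each variable $j$, and a three-dimensional eigenspace for each equation $q$. The remaining $d-11n-1$ eigenspaces are one-dimensional. Write $\be_1,\be_2$ for the basis of $\R^2$ and $\bff_1,\bff_2,\bff_3$ for that of $\R^3$. For $\cZ\subset[n]$, let $\bV_{\cZ}$ have the following nonzero blocks.
\begin{itemize}
\item For each variable $j$, block $(j,j)$ is $\be_1\be_2^T$. Block $(j,0)$ is $\be_2$ if $j\in\cZ$, and $\be_1$ otherwise.
\item For each equation $q$, reading $x_a+x_b+x_c=0$, blocks $(q,a)$, $(q,b)$, $(q,c)$ have columns $(\bff_1,\bff_2)$, $(\bff_1,\bff_3)$, $(\bff_1,-\bff_2-\bff_3)$ respectively.
\item For each remaining eigenspace $p$, block $(p,0)$ is $1$.
\end{itemize}
We solve \eqref{eq: blocks} for $\bV_\cZ$, writing $\bX_0=s$. The first item says that $\bX_j=s\bI+x_j\be_1\be_2^T$ for some $x_j$, with $x_j=0$ for $j\in\cZ$. The third says that $\bX_p=s$. The second says that $\bY=\bX_q-s\bI$ satisfies
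\[
\bY\bff_1=0,\qquad \bY\bff_2=x_a\bff_1,\qquad \bY\bff_3=x_b\bff_1,\qquad -\bY(\bff_2+\bff_3)=x_c\bff_1 .
\]
This is solvable exactly when $x_a+x_b+x_c=0$, and the solution is unique. Hence
\[
\cC(\bK,\bV_\cZ)=\{\bX(s,\bx):\ s\in\R,\ \bx\in\mathcal L,\ \bx|_\cZ=0\},
\]
where $\bX(s,\bx)$ does not depend on $\cZ$ and is scalar exactly when $\bx=0$.

Let $k=\lceil1/\delta\rceil$ and $\bA=\bK+\bV_\cZ$. With probability $2\eps$, let $\cZ$ consist of $k$ independent uniform indices in $[n]$. Otherwise let $\cZ$ be empty. An element of $\cC(\bK)$ that is not of the form $\bX(s,\bx)$ commutes with no sample. If $\bx\ne0$, then $\bX(s,\bx)$ fails to commute with probability at least $2\eps(1-e^{-1})\ge\eps$. So the margin is at least $\eps$.

The centralizer is not trivial while the sets $\cZ$ cover fewer than $n/2$ indices. After $N$ samples they cover at most $2\eps kN$ indices on average. Markov's inequality gives $F_N\ge2/3$ for $N\le n/(12k\eps)$, which proves part 2.
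\end{proof}

Both parts give the optimal order of the sample complexity, the first by Theorem \ref{thm: symmetric} and the second by Theorem \ref{thm: general}.

\section{Applications to discrete Schr\"odinger operators}
We now consider the finite difference discretization of $-\Delta+V$ on $[0,1]^D$ with zero boundary conditions. The sites form the grid $[M]^D$, so $d=M^D$. If $\bT_D$ is the adjacency matrix of the grid, a sample is
\begin{equation}\label{eq: schrodinger}
\bA=M^2(2D\,\bI-\bT_D)+\bV,
\end{equation}
where $\bV$ is a random diagonal matrix. We allow any joint law of its entries. Let $N_D(M,\eps)$ be the vanilla sample complexity of this class.

\begin{thm}\label{thm: schrodinger}
Fix $D$ and let $M$ be sufficiently large.
\begin{enumerate}
\item If $D=1$ and $\eps\le1/4$, then
\[
\frac{\log M}{8\eps}\le N_1(M,\eps)\le(2+o(1))\frac{\log M}{\eps}.
\]
\item If $D\ge2$ and $\eps\le\frac12\,4^{-\lfloor D/2\rfloor}$, then
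\[
\frac{(M/4)^{\lfloor D/2\rfloor}}{2\eps}\le N_D(M,\eps)\le(1+o(1))\frac{M^{D-1}}{\eps}.
\]
In particular, $N_2(M,\eps)=\Theta(M/\eps)$.
\end{enumerate}
The terms $o(1)$ tend to zero as $M\to\infty$, uniformly in $\eps$. The lower bounds hold for finitely supported laws, and in part 2 the potentials can be taken with values in $[1,2]$.
\end{thm}

The proof is given in Section \ref{sec: proofs}. For Bernoulli potentials, \cite{CLS} observes a blessing of dimensionality: its bound improves as the mesh is refined. Theorem \ref{thm: schrodinger} shows that this is a property of the law of the potential, and not of Schr\"odinger operators as such. At a fixed margin, refining the mesh can raise the number of samples required, and from dimension two onward it can do so polynomially.

Each of our examples is a fixed background potential with at most one random point defect. In the plane the background has an $M$-dimensional eigenspace whose values on three lines form a code of constant relative distance. The one-dimensional background is not bounded uniformly in $M$.

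\begin{rmk}
The upper bound for $D=1$ uses only that the samples are symmetric with distinct eigenvalues. It therefore holds, without augmentation, for any law on symmetric tridiagonal matrices with nonzero off-diagonal entries. This covers such matrices arising from finite elements or from variable diffusion coefficients.
\end{rmk}

\section{Conclusion and outlook}
The margin determines whether a distribution is diverse and at what exponential rate. The number of samples needed before that rate takes effect can be as large as $2d/\eps$, and asymptotically no larger. Logarithmic bounds of the kind proved in \cite{CLS} extend to symmetric samples with multiplicities $O(\log d)$, to arbitrary samples with multiplicities at most two, and to all one-dimensional Schr\"odinger operators. Our examples show that none of these three ranges can be enlarged in the worst case.

Two problems remain open. For $D\ge3$ we do not know the correct power of $M$ between $\lfloor D/2\rfloor$ and $D-1$. For $D=1$ we do not know whether the logarithmic lower bound holds with uniformly bounded potentials.

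\section{Additional proofs}\label{sec: proofs}
Centralizers are unchanged by $\bA\mapsto a\bA+b\bI$ with $a\ne0$. We may therefore replace \eqref{eq: schrodinger} by matrices of the form $\bT_D+(\text{diagonal})$. The following lemma reduces the lower bounds to statements about zeros of eigenvectors.

\begin{lemma}\label{lem: defects}
Let $\bH=\bT_D+(\text{diagonal})$, and let $\mu$ be a probability measure on the grid. Assume that
\begin{enumerate}
\item every eigenvector $\bu$ of $\bH$ satisfies $\mu(\supp\,\bu)\ge\eta$;
\item for every set of fewer than $r$ sites in $\supp\,\mu$, some eigenvector of $\bH$ vanishes on that set.
\end{enumerate}
Let $0<\eps\le\eta/2$ and $b\ne0$. With probability $\eps/\eta$, let $\bA=\bH+b\,\be_z\be_z^T$ with $z\sim\mu$. Otherwise let $\bA=\bH$. Then $\eps(\p)\ge\eps$ and $N_*(\p)\ge\eta r/(2\eps)$.
\end{lemma}
\begin{proof}
Let $\bX$ be non-scalar. If $[\bX,\bH]\ne\mathbf 0$, then $[\bX,\bA]\ne\mathbf 0$ with probability at least $1/2\ge\eps$. Otherwise let $\cZ$ be the set of sites $z$ such that $\bX$ commutes with $\be_z\be_z^T$. It suffices to show that $\mu(\cZ)\le1-\eta$.

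Suppose not, so that no eigenvector of $\bH$ vanishes on $\cZ$. For $z\in\cZ$ we have $\bX\be_z=s_z\be_z$ and $\be_z^T\bX=s_z\be_z^T$ for some $s_z$. If $z,z'\in\cZ$ are at graph distance $k$, then $(\bH^k)_{zz'}$ counts shortest paths and is positive. Since $[\bX,\bH^k]=\mathbf 0$, all the $s_z$ equal one number $s$. The kernel of $\bX-s\bI$ is $\bH$-invariant and contains $\be_z$ for all $z\in\cZ$. Its orthogonal complement is $\bH$-invariant and consists of vectors vanishing on $\cZ$, so it is zero. Hence $\bX=s\bI$, a contradiction.

If fewer than $r$ samples have a defect, some eigenvector $\bu$ of $\bH$ vanishes at all the defects, and $\bu\bu^T$ commutes with every sample. Markov's inequality gives $F_N\ge1-N\eps/(\eta r)$.
\end{proof}

We also need two facts about tridiagonal and bidiagonal matrices.

\begin{lemma}\label{lem: zeros}
Suppose that an eigenvector of $\bT_1+\diag(\bw)$ with eigenvalue $\lambda$ has $j$ zero entries. Then at least $j+1$ entries of $\bw$ lie within distance $2$ of $\lambda$.
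\end{lemma}
\begin{proof}
By the three-term recurrence, the eigenvector has no zero at an endpoint and no two adjacent zeros. Deleting its zeros leaves $j+1$ intervals. On each of them it is an eigenvector of the corresponding principal submatrix. The off-diagonal part of that submatrix has norm at most $2$, so one of its diagonal entries is within $2$ of $\lambda$.
\end{proof}

Let $\mu_2$ be the mixture of the uniform measures on the diagonal, the first row and the last column of $[M]^2$, with weights $\frac12,\frac14,\frac14$.

\begin{lemma}\label{lem: uncertainty}
Let $\bB$ be upper bidiagonal, with diagonal $(1,\dots,M)$ and superdiagonal $(1,\dots,1)$. Every nonzero polynomial $f$ of degree less than $M$ satisfies $\mu_2(\supp f(\bB))>1/4$.
\end{lemma}
\begin{proof}
By Opitz's formula \cite{Opitz}, for $x\le y$ the entry $f(\bB)_{xy}$ is the divided difference $f[x,x+1,\dots,y]$. So the diagonal lists $f(1),\dots,f(M)$. Up to nonzero factors, the first row lists the coefficients $c_0,\dots,c_{M-1}$ in Newton's expansion $f(1+j)=\sum_k\binom jkc_k$. Let $a$, $s$, $s'$ count the nonzero entries of the diagonal, the first row and the last column. Let $x_0\le x_1$ be the first and last points of $[M]$ at which $f\ne0$.

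Let $k_1<\dots<k_s$ be the indices of the nonzero $c_k$, so that $x_0=1+k_1$. We claim that $f$ has at most $s-1$ zeros in $\{x_0,\dots,M\}$. Suppose instead that $f(1+j_l)=0$ for $k_1<j_1<\dots<j_s$. Let $t\ge1$ be maximal such that $k_i\le j_i$ for all $i\le t$. If $t<s$, then $k_{t+1}>j_{t+1}>j_t$. In either case,
\[
\sum_{i\le t}\binom{j_l}{k_i}c_{k_i}=0\qquad\text{for }l=1,\dots,t.
\]
Gessel and Viennot \cite[Corollary 2]{GV} proved that, for increasing sequences of nonnegative integers, $\det\big[\binom{j_l}{k_i}\big]_{l,i\le t}>0$ whenever $k_i\le j_i$ for all $i$. This forces $c_{k_1}=0$, a contradiction.

The claim says that $a+s\ge M-x_0+2$. Applying it to $f(M+1-x)$ gives $a+s'\ge x_1+1$. Therefore $\mu_2(\supp f(\bB))=(2a+s+s')/(4M)\ge(M+3)/(4M)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: schrodinger}]
\textbf{Upper bounds.} An eigenvector that vanishes on one face of the grid vanishes on each successive layer, by the eigenvalue equation. So every sample has eigenvalue multiplicities at most $M^{D-1}$. Condition on $\bK=\bA^{(1)}$, note that $\eps(\p,\bK)\ge\eps(\p)$, and apply Theorem \ref{thm: symmetric} to the remaining samples.

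\medskip
\textbf{Lower bound when $D=1$.} Let $k$ be the largest even integer such that $(k+1)(L+1)\le M+1$, where $L=\binom k{k/2}$. Then $k=(1+o(1))\log_2M$, so $k\ge\log M$ for large $M$. Let $\mu$ be uniform on the \emph{test sites} $j(L+1)$, $j\in[k]$. They separate the rest of $[M]$ into $k+1$ \emph{gaps}, each with at least $L$ sites.

List the subsets of $k/2$ test sites as $\cZ_1,\dots,\cZ_L$. Deleting $\cZ_l$ from $[M]$ leaves $k/2+1$ intervals. In each such interval $I$, choose a gap and mark its $l$-th site. Distinct pairs $(l,I)$ mark distinct sites. Give the site marked by $(l,I)$ the potential $10l+t_{l,I}$, where $t_{l,I}\in[-2,2]$. Give each unmarked site $x$ the potential $-10x$. Let $\bH$ be $\bT_1$ plus this potential.

Consider the principal submatrix of $\bH$ on an interval $I$ belonging to $\cZ_l$. Exactly one of its diagonal entries is within $2$ of $10l$, and the others are within $2$ of other multiples of $10$. By Weyl's inequality it has exactly one eigenvalue $\lambda_{l,I}(t)$ within $4$ of $10l$. This eigenvalue is continuous in $t$ and satisfies $|\lambda_{l,I}(t)-10l-t_{l,I}|\le2$. The map
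\[
t\longmapsto\big(t_{l,I}+10l-\lambda_{l,I}(t)\big)_{l,I}
\]
thus sends the cube of parameters to itself. Choose $t$ to be a fixed point, which exists by Brouwer's theorem. Then $\lambda_{l,I}=10l$ for all $l$ and $I$.

Fix $l$. The corresponding eigenvectors on the intervals have nonzero end entries. Scale them successively so that the two entries adjacent to each site of $\cZ_l$ sum to zero. Extended by zero on $\cZ_l$, they form an eigenvector of $\bH$. So the second hypothesis of Lemma \ref{lem: defects} holds with $r=k/2+1$.

On the other hand, at most $k/2+1$ sites have potentials in any given interval of length $4$. By Lemma \ref{lem: zeros}, no eigenvector has more than $k/2$ zeros. So the first hypothesis holds with $\eta=1/2$, and $N_*\ge k/(8\eps)$.

\medskip
\textbf{Lower bound when $D\ge2$.} For $\bw\in\R^M$, put $\bJ=\bT_1+\diag(\bw)$. Its eigenvalues $\lambda_i$ are distinct; let $\bu_i$ be its eigenvectors. Let $\bH_\bw$ be the planar operator $\bT_2$ plus the potential $w_x-w_y$ at $(x,y)$. Identify functions on $[M]^2$ with matrices, and put $\bS=\diag((-1)^x)$. Since $\bT_1-\diag(\bw)=-\bS\bJ\bS$, we have
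\[
\bH_\bw(\bY\bS)=[\bJ,\bY]\,\bS .
\]
Thus $\R^{M\times M}$ is the direct sum of the following \emph{pieces}. The first is the $M$-dimensional kernel $\{f(\bJ)\bS:\deg f<M\}$. The others are the lines spanned by $\bu_i\bu_j^T\bS$ for $i\ne j$, with eigenvalues $\lambda_i-\lambda_j$.

Group the $D$ coordinates into $\lfloor D/2\rfloor$ pairs. Let $\bH$ be the Kronecker sum of one operator $\bH_\bw$ for each pair and, if $D$ is odd, one matrix $\bJ$ for the last coordinate. Each summand has its own vector $\bw$. The pieces of $\bJ$ are its eigenlines. The operator $\bH$ acts as a scalar on each tensor product of pieces.

\begin{claim}\label{claim: generic}
For Lebesgue almost every choice of the vectors $\bw$, the following hold.
\begin{enumerate}
\item[(i)] Distinct tensor products of pieces have distinct eigenvalues.
\item[(ii)] No eigenvector of any of the matrices $\bJ$ has a zero entry.
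\item[(iii)] For each $\bJ$ and each $\cZ\subset[M]^2$ with $\mu_2(\cZ)>3/4$, the map $f\mapsto f(\bJ)|_\cZ$ is injective on polynomials of degree less than $M$.
\end{enumerate}
\end{claim}

\textbf{Proof of Claim \ref{claim: generic}.} Each condition is the nonvanishing of finitely many polynomials in the entries of the vectors $\bw$. For (i), take the product of the eigenvalue differences over all ordered pairs of distinct tensor products. It is symmetric in the eigenvalues of each $\bJ$, and hence a polynomial in the entries. For (ii), take $\det[\be_x,\bJ\be_x,\dots,\bJ^{M-1}\be_x]$ for $x\in[M]$. For (iii), take the Gram determinant of each map. It remains to see that none of these is the zero polynomial. We check this at large potentials, a device also used for simple eigenvalues and nonvanishing eigenvectors in \cite{LG}.

Let all the entries be distinct powers of $5$ exceeding $4D$. The eigenvalues of each $\bJ$ are then within $2$ of its diagonal entries. A difference in (i) is a nontrivial integer combination of these eigenvalues. Its coefficients lie in $[-2,2]$, and their absolute values sum to at most $2D$. The same combination of the diagonal entries is a nonzero multiple of the smallest power used, and it differs from the first by at most $4D$. This gives (i). Lemma \ref{lem: zeros} gives (ii) at the same point.

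For (iii), take $w_x=x/t$ and $\mathbf R=\diag(t,t^2,\dots,t^M)$. The matrix $\mathbf R(t\bJ)\mathbf R^{-1}$ has diagonal $(1,\dots,M)$, superdiagonal entries $1$ and subdiagonal entries $t^2$. So it tends to $\bB$ as $t\to0$. Condition (iii) is unaffected by scaling and by diagonal conjugation. It holds for $\bB$ by Lemma \ref{lem: uncertainty}, and injectivity is an open condition. Hence it holds for small $t>0$. This proves the claim.

\medskip
Choose the vectors $\bw$ as in the claim. By (i), the eigenspaces of $\bH$ are exactly the tensor products of pieces. By (ii) and (iii), every nonzero element of a planar piece has support of $\mu_2$-measure at least $1/4$. Let $\mu$ be the product of the measures $\mu_2$ and, for odd $D$, the uniform measure on the last coordinate.

Lower bounds on the measure of supports multiply under tensor products. Indeed, let $u(z,z')$ be a nonzero element of a tensor product of spaces with bounds $\eta_1$ and $\eta_2$. Some section $u(\cdot,z'_0)$ is nonzero, so its support has measure at least $\eta_1$. For each $z$ in that support, $u(z,\cdot)$ has support of measure at least $\eta_2$. The first hypothesis of Lemma \ref{lem: defects} therefore holds with $\eta=4^{-\lfloor D/2\rfloor}$.

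Taking the kernel in every planar factor gives an eigenspace of dimension $M^{\lfloor D/2\rfloor}$. So the second hypothesis holds with $r=M^{\lfloor D/2\rfloor}$, and Lemma \ref{lem: defects} gives the stated lower bound.

Finally, the vectors $\bw$ and the defect size $b$ can be taken arbitrarily small. If $\bT_D+\mathbf W$ is the resulting sample, then $\bV=\frac32\bI-M^2\mathbf W$ has diagonal entries in $[1,2]$, and \eqref{eq: schrodinger} has the same centralizer as $\bT_D+\mathbf W$.
\end{proof}

\begin{thebibliography}{9}
\bibitem{BF} Y.~Blumenthal and U.~First. Irredundant generating sets for matrix algebras. arXiv:2503.19387, 2025.
\bibitem{CLS} F.~Cole, Y.~Lu, and S.~Sehgal. A theory of diversity for random matrices with applications to in-context learning of Schr\"odinger equations. arXiv:2601.12587, 2026.
\bibitem{CLXZ} F.~Cole, Y.~Lu, W.~Xu, and T.~Zhang. In-context learning of linear systems: generalization theory and applications to operator learning. arXiv:2409.12293, 2024.
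\bibitem{DKR} A.~J. Duncan, I.~V. Kazachkov, and V.~N. Remeslennikov. Centraliser dimension and universal classes of groups. arXiv:math/0502498, 2005.
\bibitem{Gallager} R.~G. Gallager. \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{GV} I.~Gessel and G.~Viennot. Binomial determinants, paths, and hook length formulae. \emph{Advances in Mathematics}, 58:300--321, 1985.
\bibitem{GKP} M.~Ghaffari, D.~R. Karger, and D.~Panigrahi. Random contractions and sampling for hypergraph and hedge connectivity. In \emph{Proceedings of SODA}, 2017.
\bibitem{LG} O.~Lindblad and E.~Guerrero. Simple eigenvalues and non-vanishing eigenvectors of the Anderson model. arXiv:2512.00278, 2025.
\bibitem{Opitz} G.~Opitz. Steigungsmatrizen. \emph{Zeitschrift f\"ur Angewandte Mathematik und Mechanik}, 44:T52--T54, 1964.
\end{thebibliography}

\end{document}
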